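# Provably Efficient Controls for ART3 and Other Fejér Monotone Sequential Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential algorithm seeks a feasible point by checking one constraint at a time, in an order determined by its control. Chen and Herman proposed transformations of the control that preserve finite convergence, and they found experimentally that these speed up the algorithm ART3. We give a transformation for which the speedup can be proven. Suppose that there are $M$ constraints and that the feasible set contains a ball whose center is within $\kappa$ radii of the initial point. The new control is randomized, needs no knowledge of $\kappa$, and leaves the steps of the algorithm unchanged. Under it, ART3 reaches an exactly feasible point after an expected $O(M\kappa^2\log(2\kappa)\log(2M\kappa))$ checks, in every dimension. For $M\ge\kappa^2\ge36$ and unrestricted dimension, this is optimal up to the two logarithmic factors among all controls that learn about the constraints only by checking them. In contrast, already for $\kappa=9$, the controls of Chen and Herman and all controls prescribed in advance, random or not, need $\Omega(M^2)$ checks in the worst case. The transformation also applies to other Fejér monotone methods. With orthogonal projections onto convex sets, it reduces the distance to the feasible set by a factor $2^B$ in an expected $O(\kappa^2\log(2\kappa)(M\log(2M\kappa)+B))$ checks, whereas prescribed controls can need $\Omega(M\kappa^2B)$.

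**Categories and Subject Descriptors:** G.1.0 [NUMERICAL ANALYSIS]: General—*Numerical algorithms*; G.4 [MATHEMATICAL SOFTWARE]: *Algorithm design and analysis; Efficiency*

**General Terms:** Algorithms; Performance; Theory

**Additional Key Words and Phrases:** Adaptive control; algebraic reconstruction technique; feasibility problem; finite convergence; lower bound

## 1. INTRODUCTION

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $\mathbb R^N$. All constants implied by $O$ and $\Omega$ are absolute, and arithmetic is exact.

Our setting is that of [Chen and Herman 2010]. A *problem* is a set $G=\{g_1,\dots,g_M\}$ of functions from $\mathbb R^N$ to $\mathbb R$, called *constraints*. We assume that the sets $Q_g=\{x\mid g(x)\le0\}$ are closed, and we denote the distance from $x$ to $Q_g$ by $d_g(x)$. The task is to find a point of the *feasible set* $Q=\bigcap_{g\in G}Q_g$. A *sequential algorithm* starts from a point $x^0$ and does the following for $k=0,1,2,\dots$.

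1. The *control* selects $g^k\in G$.
2. If $g^k(x^k)\le0$, then $x^{k+1}\leftarrow x^k$.
3. Otherwise, the *step rule* produces $x^{k+1}$.

We call one execution of these lines a *check* and one execution of line 3 a *correction*. The cost of an algorithm is its number of checks.

A control is *almost cyclic* if, for some $C$, any $C$ consecutive checks include every constraint. It is *cyclic* if this holds with $C=M$, and *repetitive* if it selects every constraint infinitely often. We call a control *prescribed* if its sequence of indices, which may be random, is chosen without reference to the constraints or to the outcomes of the checks. Cyclic order, independent sampling and random reshuffling are all prescribed. An algorithm is *finitely convergent* if its iterates are feasible from some time on.

Theorems on finite convergence usually assume that $Q$ has an interior point. We quantify this assumption. For $\kappa\ge1$, a problem together with its initial point is *$\kappa$-conditioned* if $Q$ contains a closed ball, with center $z$ and radius $r>0$, such that

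$$\|x^0-z\|\le R:=\kappa r. \tag{1}$$

For $0<\omega\le1$, a step rule is *$\omega$-Fejér* if every correction satisfies

$$\|x^{k+1}-y\|\le\|x^k-y\|\quad\text{for all }y\in Q_{g^k}, \tag{2}$$

$$\|x^{k+1}-x^k\|\ge\omega\,d_{g^k}(x^k). \tag{3}$$

Any choices made by a step rule may depend on the past, but not on random numbers that the control has yet to draw.

Finite convergence of reflections goes back to [Motzkin and Schoenberg 1954]. It was proven for ART3, whose control is cyclic, in [Herman 1975]. Many checks of ART3 find a satisfied constraint and so accomplish nothing. This observation led to ART3+ [Herman and Chen 2008] and then to the general transformations $A^+$ and $A^{++}(i_0)$ of [Chen and Herman 2010]. The latter paper asks how the control should be chosen for efficiency. It proves that the transformations preserve finite convergence under suitable hypotheses, and it reports measured speedups of about 1.5.

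Later work enlarged the class of controls known to give finite convergence [Censor et al. 2011; Kolobov et al. 2022]. Linear rates are known for projection methods under greedy, cyclic and random controls [Agmon 1954; Gubin et al. 1967; Goffin 1980; Leventhal and Lewis 2010; De Loera et al. 2017]. When those rates are converted into numbers of constraint evaluations, the worst-case cost of each digit of accuracy is at least proportional to $M$. Recently violated constraints are also given priority in the stochastic gradient methods of [Müller et al. 2026].

Our concern is how much can be gained by changing only the control. We define a transformation $A\mapsto A^\star$ and prove the following for $\kappa$-conditioned problems.

- ART3$^\star$ reaches a feasible point in an expected $O(M\kappa^2\log(2\kappa)\log(2M\kappa))$ checks (Theorem 4.4).
- For $\kappa\ge6$, every control for ART3 that learns only from its checks needs $\Omega(M\min\{M,\kappa^2\})$ checks in the worst case (Theorem 5.1).
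- For $\kappa=9$, every prescribed control and both transformations of Chen and Herman need $\Omega(M^2)$ checks in the worst case (Theorem 5.2), while ART3$^\star$ needs $O(M\log M)$. In this and the previous lower bound the dimension may be as large as $M+1$.
- For every $\omega$-Fejér step rule, after an initial cost that is nearly linear in $M$, the expected cost of each further digit of accuracy has a bound independent of $M$ (Theorem 4.3). For orthogonal projections, no prescribed control has this property (Theorem 5.3).

The control borrows the reweighting of constraints from [Clarkson 1995] and the exploration and exponential estimates of bandit algorithms from [Auer et al. 2002]. The closest construction known to us is that of [Shalev-Shwartz and Wexler 2016]; see also [Clarkson et al. 2012]. There a bandit algorithm feeds constraints to an online learner that is assumed to have a mistake bound, and the guarantee concerns an average or a majority vote of the iterates. We assume no mistake bound, and our guarantee concerns the current iterate. What makes this possible is the inequality of Theorem 3.1.

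All our results compare controls for a given step rule. If the step rule may be replaced and $r$ is known, then the perceptron argument [Novikoff 1962] gives $O(M\kappa^2)$ checks for linear constraints, using steps that do not satisfy (2).

## 2. ILLUSTRATIVE EXAMPLES

One calculation verifies (2) in all our Fejér examples. Suppose that a half-space containing $Q_g$ lies at distance $v>0$ from $x$, and that $x'$ is obtained by moving a distance $\lambda\le2v$ along its inward normal. Then, for all $y\in Q_g$,

$$\|x'-y\|^2\le\|x-y\|^2-2\lambda v+\lambda^2\le\|x-y\|^2 .$$

### 2.1 ART3 and Its Variants

Here each constraint has the form

$$g(x)=\max\{l_g-\langle a_g,x\rangle,\ \langle a_g,x\rangle-u_g\},\qquad a_g\ne0,\quad l_g\le u_g. \tag{4}$$

Thus $Q_g$ is a hyperslab of half-width $\delta_g=(u_g-l_g)/(2\|a_g\|)$. Let $v=d_g(x)>0$. If $v\le\delta_g$, the ART3 step reflects $x$ in the nearer bounding hyperplane. Otherwise it projects $x$ onto the central hyperplane of the hyperslab. The length of the step is $v+\min\{v,\delta_g\}$, and so the rule is 1-Fejér.

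ART3 combines this rule with a cyclic control. ART3+ works in *rounds*, each of which starts with a queue of all $M$ constraints. The head of the queue is checked. It is discarded if it is satisfied, and otherwise it is moved to the back after the correction. A round ends when the queue is empty. In the variant CART3$^{++}(i_0)$, where $i_0>M$, a round also ends as soon as it has made more than $i_0$ checks.

### 2.2 Projections and Subgradient Projections

If $Q_g$ is convex and $P_g$ is the orthogonal projection onto it, then the rule $x'=x+\alpha(P_gx-x)$ with $\omega\le\alpha\le2$ is $\omega$-Fejér.

Next let every $g$ be convex, and consider the rule

$$x'=x-\alpha\frac{g(x)}{\|t\|^2}\,t,\qquad t\in\partial g(x),\quad 0<\alpha_{\min}\le\alpha\le2 .$$

It satisfies (2), so the iterates stay within distance $R$ of $z$. Suppose that the subgradients have norm at most $H$ in that region and that $g(z)\le-\hat\varepsilon<0$ for all $g\in G$. Convexity along the segment from $x$ to $z$ gives $d_g(x)\le Rg(x)/\hat\varepsilon$ whenever $g(x)>0$. Hence (3) holds with $\omega=\min\{1,\alpha_{\min}\hat\varepsilon/(HR)\}$.

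The MCSP step at time $k$ uses $\alpha=\alpha_k$ and replaces the numerator $g(x)$ by $g(x)+\varepsilon_k$. Here $0<\liminf\alpha_k\le\limsup\alpha_k<2$, and the positive numbers $\varepsilon_k$ decrease to zero and have a divergent sum. If some point makes all the convex constraints negative, then this rule is finitely convergent under every almost cyclic control [De Pierro and Iusem 1988; Chen and Herman 2010, Section 2.2]. It need not satisfy (2), so Theorem 4.1 is the only one of our results that we claim for it.

## 3. TWO BASIC FACTS ABOUT EXECUTION PATHS

In this section the problem is $\kappa$-conditioned, the step rule is $\omega$-Fejér, and the control is arbitrary. Define the step lengths and the *remaining length* by

$$\lambda_k=\|x^{k+1}-x^k\|,\qquad L_k=\sum_{s\ge k}\lambda_s .$$

If $\lambda_s>0$, let $m^s=(x^s+x^{s+1})/2$ and $h_s(y)=\langle x^{s+1}-x^s,m^s-y\rangle/\lambda_s$. This is the signed distance of $y$ from the hyperplane that bisects the step, and

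$$\|x^{s+1}-y\|^2-\|x^s-y\|^2=2\lambda_sh_s(y). \tag{5}$$

By (2), $h_s\le0$ on $Q_{g^s}$. Since $h_s$ is affine with a gradient of norm one, it follows that $h_s(y)\le d_{g^s}(y)$ for all $y$ and that $h_s(z)\le-r$. Hence, for every $s$ and $y$,

$$\|x^{s+1}-y\|^2-\|x^s-y\|^2\le2\lambda_s\,d_{g^s}(y), \tag{6}$$

$$2r\lambda_s\le\|x^s-z\|^2-\|x^{s+1}-z\|^2 . \tag{7}$$

Inequality (7) is standard; see [Bauschke and Borwein 1996]. It shows that $\|x^k-z\|\le R$ and $L_0\le\kappa^2r/2$. Thus the iterates converge to a point $x^*$, and $\|x^k-x^*\|\le L_k$. If the control is repetitive, then (3) and $\lambda_k\to0$ imply that $x^*\in Q$. In that case

$$\max_{g\in G}d_g(x^k)\le\operatorname{dist}(x^k,Q)\le L_k . \tag{8}$$

The first fact says that, however we weight the iterates, some single constraint is substantially violated on average.

**THEOREM 3.1.** *Let the problem be $\kappa$-conditioned and let the step rule be $\omega$-Fejér. For any control and any nonnegative numbers $c_0,c_1,\dots$, only finitely many of which are nonzero,*

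$$\sum_kc_kL_k\le2\kappa^2\max_{g\in G}\sum_kc_k\,d_g(x^k). \tag{9}$$

PROOF. As in the perceptron argument, we estimate the norm of one vector from both sides. Let $\Gamma$ be the maximum in (9), and define

$$C_s=\sum_{k\le s}c_k,\qquad p_s=\sum_{k\le s}c_k(x^s-x^k),\qquad \Phi_s=\sum_{k\le s}c_k\|x^s-x^k\|^2 .$$

The terms with $k=s$ in $p_s$ and $\Phi_s$ vanish, and in particular $p_0=0$ and $\Phi_0=0$. Applying (6) with $y=x^k$ gives

$$\Phi_{s+1}-\Phi_s\le2\lambda_s\sum_{k\le s}c_k\,d_{g^s}(x^k)\le2\lambda_s\Gamma .$$

Since $p_{s+1}-p_s=C_s(x^{s+1}-x^s)$, we also have

$$\|p_{s+1}\|^2-\|p_s\|^2=C_s\sum_{k\le s}c_k\langle x^{s+1}-x^s,\ x^{s+1}+x^s-2x^k\rangle=C_s(\Phi_{s+1}-\Phi_s).$$

Fix $T$, and put $\rho=\|x^T-z\|\le R$ and

$$\Psi=\sum_{s<T}C_s\lambda_s=\sum_{k\le T}c_k\sum_{k\le s<T}\lambda_s .$$

Summing the increments of $\Phi_s$ and of $\|p_s\|^2$, and using (7), we get

$$\Phi_T\le\Gamma(R^2-\rho^2)/r,\qquad \|p_T\|^2\le2\Gamma\Psi .$$

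Another application of (7) now yields

$$\begin{aligned}
2r\Psi&\le\sum_{k\le T}c_k\left(\|x^k-z\|^2-\rho^2\right)=\Phi_T-2\langle p_T,x^T-z\rangle\\
&\le\Gamma(R^2-\rho^2)/r+2\rho\sqrt{2\Gamma\Psi}\\
&\le\Gamma(R^2-\rho^2)/r+r\Psi+2\Gamma\rho^2/r .
\end{aligned}$$

Thus $\Psi\le\Gamma(R^2+\rho^2)/r^2\le2\kappa^2\Gamma$. Letting $T\to\infty$ proves (9). ∎

With only one nonzero weight, (9) becomes

$$L_k\le2\kappa^2\max_{g\in G}d_g(x^k). \tag{10}$$

So a correction for the farthest constraint removes at least the fraction $\omega/(2\kappa^2)$ of the remaining length. Finding that constraint, however, takes $M$ evaluations.

The strength of (9) is that the maximum stands outside the sum. By the minimax theorem and compactness, (9) implies that for each execution path there is a *single* probability distribution $\pi$ on $G$ such that $\sum_g\pi_gd_g(x^k)\ge L_k/(2\kappa^2)$ for *all* $k$. This suggests that a control should learn one distribution instead of searching afresh at every step. The distribution depends on the path, and the path depends on the control, so the learning has to succeed even against adaptively chosen violations.

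The second fact is special to ART3. It says that the remaining length cannot be halved many times without becoming zero. Charging ranges of scales to individual constraints is in the spirit of [Tardos 1986].

**LEMMA 3.2.** *Consider the ART3 step rule on a $\kappa$-conditioned system of $M$ hyperslabs, under any control. If $L_{k_1},\dots,L_{k_J}$ are positive and each is at most half of the preceding one, then $J\le(M+1)\log_2(4\kappa^2)$.*

PROOF. Let $\sigma_g$ be the distance from $x^*$ to the nearer bounding hyperplane of $Q_g$. We show that every positive $L_k$ lies in an interval $[\sigma,2\kappa^2\sigma]$, where $\sigma$ is either $r$ or one of the positive $\sigma_g$. This suffices, since each of these at most $M+1$ intervals contains at most $1+\log_2(2\kappa^2)$ of the $L_{k_j}$.

If $L_k\ge r$, we can take $\sigma=r$, because $L_0\le\kappa^2r/2$. So let $0<L_k<r$. Every hyperslab has half-width at least $r$, and hence a projection onto a central hyperplane has length greater than $2r$. Every correction at a time $s\ge k$ is therefore a reflection, and its bisecting hyperplane bounds $Q_{g^s}$. That hyperplane contains $m^s$, which is within distance $L_k<r$ of $x^*$. Since the two bounding hyperplanes are at least $2r$ apart, it is the nearer one to $x^*$. Thus

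$$|h_s(x^*)|=\sigma_{g^s}\le L_k .$$

Let $\sigma$ be the largest of the values $\sigma_{g^s}$ over these corrections. Summing (5) over $s\ge k$, with $y=x^*$, gives $\|x^k-x^*\|^2\le2\sigma L_k$. Summing (7) gives

$$2rL_k\le\|x^k-z\|^2-\|x^*-z\|^2\le2R\|x^k-x^*\| .$$

Hence $L_k^2\le\kappa^2\|x^k-x^*\|^2\le2\kappa^2\sigma L_k$, and so $\sigma\le L_k\le2\kappa^2\sigma$. ∎

## 4. A TRANSFORMATION THAT PROVABLY IMPROVES EFFICIENCY

Let $A$ be a sequential algorithm and let $B$ be a nonnegative integer, the requested number of bits of accuracy. The algorithm $A^\star(B)$ has the step rule and the initial point of $A$. For ART3 we take $B=0$ and write ART3$^\star$.

The control keeps a list $F$ with $2M$ entries, the first $M$ of which never change. Its checks alternate between a cyclic sweep of $G$ and random entries of $F$. They are grouped into *blocks*, and the blocks are grouped into *stages*. Stage $i$ consists of

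$$K_i=4M(i+\lceil\ln M\rceil)+2B \tag{11}$$

blocks of $2^i$ checks each. After each block one of its checks is chosen, with a preference for long steps, and the constraint of that check is copied into $F$. All random choices below use fresh independent random numbers.

1. $F\leftarrow(g_1,\dots,g_M,g_1,\dots,g_M)$
2. $k\leftarrow0$
3. For $i=1,2,\dots$
4. &emsp;$n\leftarrow2^i$
5. &emsp;Repeat $K_i$ times
6. &emsp;&emsp;$k'\leftarrow k$
7. &emsp;&emsp;Repeat $n$ times
8. &emsp;&emsp;&emsp;If $k$ is even, then $g^k\leftarrow g_{1+((k/2)\bmod M)}$, else $g^k\leftarrow$ a uniformly random entry of $F$
9. &emsp;&emsp;&emsp;Check $g^k$ and obtain $x^{k+1}$ as in $A$
10. &emsp;&emsp;&emsp;$k\leftarrow k+1$
11. &emsp;&emsp;$S\leftarrow\lambda_{k'}+\dots+\lambda_{k-1}$
12. &emsp;&emsp;$\tau\leftarrow S\,((n+1)^U-1)/n$, with $U$ uniform on $(0,1)$
13. &emsp;&emsp;$w\leftarrow$ the least index $w\ge k'$ such that $\lambda_{k'}+\dots+\lambda_w\ge\tau$
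14. &emsp;&emsp;Overwrite a uniformly random one of the last $M$ entries of $F$ by $g^w$

The only feedback that the control uses is the lengths of the steps. Given these, it performs an amortized constant number of operations per check. It stores $F$ and a record of the current block, and it uses none of $z$, $r$, $\kappa$ and $\omega$.

**THEOREM 4.1.** *The control of $A^\star(B)$ is almost cyclic for every outcome of the random choices. Hence, if the step rule of $A$ is finitely convergent under almost cyclic control, then $A^\star(B)$ is finitely convergent for every outcome.*

PROOF. By line 8, the even times among any $2M$ consecutive times select every constraint. ∎

In particular, $2M$ consecutive checks without a correction certify feasibility. We turn to efficiency. A block that occupies the times $k'\le k<k'+n$ is called *halving* if $L_{k'+n}\le L_{k'}/2$.

**LEMMA 4.2.** *Let the problem be $\kappa$-conditioned and let the step rule be $\omega$-Fejér. Consider a stage of $A^\star(B)$ with $K$ blocks of length $n$, where*

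$$n\ge640\,(\kappa^2/\omega)\ln(n+1). \tag{12}$$

*With probability at least $1-M(M+1)e^{-K/M}$, at least $K/2$ of these blocks are halving.*

PROOF. Write $\Lambda=\ln(n+1)\ge1$. For $1\le b\le K$, let block $b$ occupy the times $k_b\le k<k_{b+1}$. For $k$ in this block, define

$$V_b=\max_{g\in G}d_g(x^{k_b}),\qquad \nu_k=V_b+\sum_{k_b\le s<k}\lambda_s,\qquad y_k(g)=\frac{\omega\,d_g(x^k)}{2\Lambda\nu_k},$$

with $y_k(g)=0$ if $\nu_k=0$. The control does not know these quantities. What matters is that they, unlike $L_k$, are determined before $g^k$ is drawn. The triangle inequality and (8) give

$$d_g(x^k)\le\nu_k\le2L_{k_b}, \tag{13}$$

and so $0\le y_k(g)\le1/2$. Let $Y_b(g)$ be the sum of $y_k(g)$ over the odd times of block $b$, and let $Y(g)=\sum_bY_b(g)$. We show that with high probability no $Y(g)$ is large, and then we apply Theorem 3.1.

*The choice of $w$.* Condition on everything up to the last check of block $b$. We claim that, for every $k$ in the block,

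$$\Pr(w=k)\ge y_k(g^k). \tag{14}$$

Note that (3) also holds, trivially, for checks that are not corrections. If $S=0$, then (3) makes the right-hand side of (14) zero. If $S>0$, then $\tau$ has density $1/(\Lambda(t+S/n))$ at $t\in(0,S)$. By (10) and (12), $S\le L_{k_b}\le2\kappa^2V_b\le nV_b$. The event $w=k$ occurs when $\tau$ falls in the interval of length $\lambda_k$ that starts at $\sum_{k_b\le s<k}\lambda_s$. On that interval $t+S/n\le\nu_k+\lambda_k$. Writing $d=d_{g^k}(x^k)$ and using (3) and (13), we get

$$\Pr(w=k)\ge\frac{\lambda_k}{\Lambda(\nu_k+\lambda_k)}\ge\frac{\omega d}{\Lambda(\nu_k+\omega d)}\ge y_k(g^k).$$

*The update of the list.* Fix $g\in G$. Let $W_b$ be the number of entries of $F$ that equal $g$ during block $b$, and let $W_{K+1}$ be their number after the stage. Then $1\le W_b\le M+1$. Let $q_b$ be the sum of $y_k(g)$ over those odd times of block $b$ at which $g^k=g$. Under the same conditioning as before, (14) shows that $g^w=g$ with probability at least $q_b$.

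Regard line 14 as an erasure followed by an insertion, and let $W'$ be the number of copies of $g$ between the two. Then $W'=W_b-1$ with probability $(W_b-1)/M$, and $W'=W_b$ otherwise. Hence $\mathbb E[1/W']\le(1+1/M)/W_b$. If $g^w=g$, the insertion multiplies $1/W'$ by $1-1/(W'+1)\le1-1/(2W_b)$. The erased position is independent of $w$, and so

$$\mathbb E\left[\frac1{W_{b+1}}\right]\le\frac1{W_b}\exp\left(\frac1M-\frac{q_b}{2W_b}\right). \tag{15}$$

*The random checks.* Let $k$ be an odd time of block $b$, and condition on everything before $g^k$ is drawn. Then $g^k=g$ with probability $W_b/(2M)$. Since $1-e^{-\theta}\ge4\theta/5$ for $0\le\theta\le1/4$,

$$\mathbb E\left[\exp\left(-\mathbf 1_{\{g^k=g\}}\frac{y_k(g)}{2W_b}\right)\right]\le1-\frac{y_k(g)}{5M}\le\exp\left(-\frac{y_k(g)}{5M}\right).$$

Let $\mathbb E_b$ denote expectation conditional on everything before block $b$. Applying the last estimate successively to the odd times of the block gives

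$$\mathbb E_b\left[\exp\left(\frac{Y_b(g)}{5M}-\frac{q_b}{2W_b}\right)\right]\le1 .$$

Together with (15), this implies

$$\mathbb E_b\left[\frac{e^{Y_b(g)/(5M)}}{W_{b+1}}\right]\le\frac{e^{1/M}}{W_b}.$$

We iterate over the blocks and use $W_1\ge1$ and $W_{K+1}\le M+1$ to obtain

$$\mathbb E\left[e^{Y(g)/(5M)}\right]\le(M+1)e^{K/M}.$$

By Markov's inequality and a union bound, with probability at least $1-M(M+1)e^{-K/M}$,

$$Y(g)\le10K\quad\text{for all }g\in G. \tag{16}$$

*Counting the blocks.* Consider any execution path that satisfies (16), and suppose that $J$ of the $K$ blocks are not halving. In such a block $L_{k_b}>0$, and so $V_b>0$ by (10). Put $c_k=1/\nu_k$ at the odd times of these blocks and $c_k=0$ at all other times. At each of the $Jn/2$ weighted times we have $L_k>L_{k_b}/2$, and hence $c_kL_k>1/4$ by (13). Theorem 3.1 holds for every path and all weights, so it applies although these weights depend on the future. With (16) and (12), it gives

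$$\frac{Jn}8\le2\kappa^2\cdot\frac{2\Lambda}{\omega}\max_{g\in G}Y(g)\le\frac{40\kappa^2\Lambda K}{\omega}\le\frac{Kn}{16}.$$

Thus $J\le K/2$. ∎

**THEOREM 4.3.** *Let the problem be $\kappa$-conditioned, let the step rule of $A$ be $\omega$-Fejér, and put $\mu=\kappa^2/\omega$. The expected number of checks that $A^\star(B)$ makes until $\operatorname{dist}(x^k,Q)\le2^{-B}\operatorname{dist}(x^0,Q)$ is*

$$O\big(\mu\log(2\mu)\,(M\log(2M\mu)+B)\big). \tag{17}$$

PROOF. Let $i_*$ be the least $i$ for which $n=2^i$ satisfies (12). Then $2^{i_*}=O(\mu\log(2\mu))$. Since $n/\ln(n+1)$ is increasing, (12) holds in every stage $i\ge i_*$. Call such a stage *successful* if at least half of its blocks are halving. By Lemma 4.2 and (11), stage $i\ge i_*$ is unsuccessful with probability at most $2e^{-4i}$.

If $k$ is the time at the end of a successful stage $i$, then (8), (10) and (11) give

$$\operatorname{dist}(x^k,Q)\le L_k\le2^{-K_i/2}L_0\le2^{-i-B}\cdot2\kappa^2\operatorname{dist}(x^0,Q)\le2^{-B}\operatorname{dist}(x^0,Q).$$

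The stages $1,\dots,i$ together make at most $2^{i+1}K_i$ checks, and $K_{i_*+j}\le(1+j)K_{i_*}$. For $j\ge1$, stage $i_*+j$ can be the first successful one only if the preceding stage is unsuccessful, which has probability at most $2e^{-4j}$. The expected number of checks up to the end of the first successful stage is therefore at most

$$2^{i_*+1}K_{i_*}\Big(1+\sum_{j\ge1}2^{j+1}(1+j)e^{-4j}\Big)=O(2^{i_*}K_{i_*}).$$

By (11), this is bounded as in (17). ∎

**THEOREM 4.4.** *On every $\kappa$-conditioned system of $M$ hyperslabs, in any dimension, ART3$^\star$ reaches a feasible point after an expected number of checks that is*

$$O\big(M\kappa^2\log(2\kappa)\log(2M\kappa)\big).$$

PROOF. We use the preceding proof with $\omega=1$ and $B=0$. In a successful stage $i$ we have $2^i\ge640\kappa^2$, and so the number of halving blocks is at least

$$K_i/2\ge2Mi>(M+1)\log_2(4\kappa^2).$$

The remaining length at the start of each of these blocks is at most half of that at the start of the previous one. By Lemma 3.2, these lengths cannot all be positive. Thus $L_k=0$ at some time $k$ of the stage, and $x^k\in Q$ by (8). The expected number of checks up to the end of the first successful stage was bounded by (17), which gives the result. ∎

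## 5. WORST-CASE COMPARISONS

For lower bounds we must say what a control knows. The constraints are presented under the labels $1,\dots,M$. A *check-based control* is any rule, possibly randomized, that selects the next label from $M$, $N$, $\kappa$, $x^0$ and the record of the earlier checks. That record includes the labels, the values $g^s(x^s)$ and the points $x^{s+1}$. There is no limit on computation or memory. Prescribed controls, the controls of Section 2.1 and the control of $A^\star$ are all check-based.

### 5.1 Arbitrary Check-Based Controls

**THEOREM 5.1.** *Let $M\ge1$ and $\kappa\ge6$. For every check-based control there is a $\kappa$-conditioned system of $M$ hyperslabs, in dimension at most $M+1$, on which the ART3 step rule needs in expectation at least $M\min\{M,\kappa^2\}/72$ checks to reach a feasible point.*

PROOF. We use a hidden chain, a common device in oracle lower bounds. Let $m=\min\{M,\lfloor\kappa^2/9\rfloor-1\}$, so that $m\ge\min\{M,\kappa^2\}/18$. In $\mathbb R^{m+1}$, take $x^0=0$ and the following constraints, written in the form (4):

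$$\begin{aligned}
\gamma_1&:\ 1\le x_1\le6,\\
\gamma_t&:\ 0\le2x_t-x_{t-1}\le6&&(2\le t\le m),\\
\gamma_t&:\ 0\le x_{m+1}\le6+t&&(m<t\le M).
\end{aligned}$$

The unit ball about $z=(3,\dots,3)$ is feasible, and $\|z\|^2=9(m+1)\le\kappa^2$. Assign the labels by a uniformly random permutation.

For $0\le s\le m$, let $E_s$ be the span of the first $s$ coordinate vectors. At a point of $E_s$, every $\gamma_t$ with $t\ge s+2$ has the value zero and causes no step. A correction for a $\gamma_t$ with $t\le s$ does not leave $E_s$.

Let $T_0=0$. For $1\le s\le m$, let $T_s$ be the number of checks up to and including the first check of $\gamma_s$ that follows the first $T_{s-1}$ checks. By induction, $x^k\in E_{s-1}$ for $k<T_s$. Every feasible point has $x_m>0$, so at least $T_m$ checks are needed. We may assume that $T_m$ is almost surely finite.

Fix $s$ with $0\le s<m$, and condition on the random numbers of the control and on the labels of $\gamma_1,\dots,\gamma_s$. During the first $T_s$ checks all other labels return zero and cause no step. They continue to do so until $\gamma_{s+1}$ is next checked. Up to that check, therefore, the control follows a sequence of labels that is determined by the conditioning. The label of $\gamma_{s+1}$ is uniform among the $M-s$ others, and so $\mathbb E[T_{s+1}-T_s]\ge(M-s+1)/2$.

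Summing over $s$ gives $\mathbb E[T_m]\ge m(2M+3-m)/4\ge mM/4$. Some labeling attains at least this average. ∎

### 5.2 Prescribed Controls and the Controls of Chen and Herman

We use the following observation twice. Suppose that a particular constraint must be checked at least $c$ times before a goal is reached. Then every prescribed control needs, for some labeling, an expected number of checks of at least

$$c(M+1)/2. \tag{18}$$

Indeed, let $t_j$ be the number of checks up to the $\lceil c\rceil$th occurrence of label $j$. The $p$th smallest of $t_1,\dots,t_M$ is at least $pc$, so their average is at least (18). Hence some $\mathbb E[t_j]$ is at least (18), and we give label $j$ to the particular constraint.

**THEOREM 5.2.** *For every $M\ge2$ there is a 9-conditioned system of $M$ hyperslabs in $\mathbb R^{M+1}$ with the following properties.*

1. *Under any prescribed control, the ART3 step rule needs, for some labeling, at least $M(M+1)/2$ checks in expectation to reach a feasible point.*
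2. *For every initial ordering of the constraints, each of ART3, ART3+ and CART3$^{++}(i_0)$ with $i_0>M$ needs at least $M(M-3)/2$ checks.*

PROOF. Use coordinates $(\xi,\eta,\zeta_1,\dots,\zeta_{M-1})$, the initial point $(-1,0,\dots,0)$, and the constraints

$$\gamma_0:\ 0\le\xi-2\eta\le6,\qquad \gamma_j:\ 0\le\eta+\zeta_j\le6\quad(1\le j<M).$$

The unit ball about $(7,2,0,\dots,0)$ is feasible, and its center is at distance $\sqrt{68}<9$ from the initial point.

Call an index $j\ge1$ *unused* if $\zeta_j=0$. Suppose that $(\xi,\eta)=(-s,0)$ with $0<s\le1$, and that every nonzero $\zeta_j$ lies in $[4s/5,4/5]$. This is so initially. Then only $\gamma_0$ is violated. Its correction is a reflection, which gives $(\xi,\eta)=(-3s/5,-4s/5)$. At the new point the violated constraints are exactly the $\gamma_j$ with $j$ unused. The correction for any one of them is again a reflection, and it gives $\eta=0$ and $\zeta_j=4s/5$. This restores the supposition with $3s/5$ in place of $s$.

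Under every control, therefore, corrections for $\gamma_0$ alternate with corrections for unused indices. Feasibility is reached only after each $\gamma_j$ with $j\ge1$ has been corrected exactly once and $\gamma_0$ has been corrected $M$ times. The first assertion follows from (18). The second follows for ART3, which checks $\gamma_0$ once in each cycle.

A round of ART3+ or CART3$^{++}(i_0)$ starts by checking every constraint once. During these $M$ checks $\gamma_0$ is corrected at most once, so at most two indices become used. The rest of the round checks only constraints that have already been corrected, and so it uses no further index. At least $(M-1)/2$ rounds must therefore be started, and all but the last of them make at least $M$ checks before feasibility is reached. ∎

Table I collects the results for ART3.

**Table I.** Worst-case expected number of checks to exact feasibility with the ART3 step rule.

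| Control | Conditioning | Checks |
|---|---|---|
| Any prescribed control | $\kappa=9$ | $\Omega(M^2)$ |
| ART3+, CART3$^{++}(i_0)$ | $\kappa=9$ | $\Omega(M^2)$ |
| ART3$^\star$ | $\kappa=9$ | $O(M\log M)$ |
| ART3$^\star$ | any $\kappa\ge1$ | $O(M\kappa^2\log(2\kappa)\log(2M\kappa))$ |
| Any check-based control | $36\le\kappa^2\le M$ | $\Omega(M\kappa^2)$ |

### 5.3 Orthogonal Projections

For orthogonal projections, the coefficient of $B$ in (17) is optimal up to its logarithmic factor, and no prescribed control can make that coefficient independent of $M$.

**THEOREM 5.3.** *Let $M\ge2$, $\kappa\ge4$ and $B\ge1$. There is a $\kappa$-conditioned system of $M$ half-planes on which orthogonal projections need at least $\kappa^2B/16$ checks, under any control, to achieve $\operatorname{dist}(x^k,Q)\le2^{-B}\operatorname{dist}(x^0,Q)$. Any prescribed control needs, for some labeling, at least $M\kappa^2B/64$ checks in expectation.*

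PROOF. We use the classical narrow wedge. Let $\theta=\arcsin(2/\kappa)$ and $x^0=(-\cos\theta,\sin\theta)$. Take the two half-planes $\pm x_2\cos\theta\le x_1\sin\theta$, together with the redundant half-planes $x_1\ge-j$ for $1\le j\le M-2$. The ball of radius $2/\kappa$ about $(1,0)$ is feasible, and its center is within distance 2 of $x^0$.

The corrections alternate between the two sides of the wedge, and each multiplies $\|x^k\|=\operatorname{dist}(x^k,Q)$ by

$$\cos2\theta=1-8/\kappa^2\ge2^{-16/\kappa^2}.$$

At least $\kappa^2B/16$ corrections are thus needed, and at least half of them are for the side that $x^0$ violates. The second assertion follows from (18). ∎

## 6. CONCLUSIONS

We gave an automatic transformation of the control that preserves finite convergence for step rules that have it under almost cyclic control, and that provably improves worst-case efficiency. For ART3 with a fixed $\kappa\ge9$, it needs an expected $O(M\log M)$ checks, while every prescribed control and both transformations of Chen and Herman can need $\Omega(M^2)$. When $36\le\kappa^2\le M$ and the dimension is unrestricted, the best possible worst-case cost of a check-based control for ART3 is $M\kappa^2$, up to two logarithmic factors. For general $\omega$-Fejér step rules on $\kappa$-conditioned problems, the number of constraints and the number of bits of accuracy enter the bound additively.

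We have not determined whether the logarithmic factors are necessary, what the optimal cost is when $\kappa^2$ is much larger than $M$, or whether a deterministic control can do as well. Our results are worst-case bounds, and we have not measured the performance of the new control on practical problems.
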